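\documentclass[letterpaper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{algpseudocode}
\usepackage[normalem]{ulem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\usepackage{algorithm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{definition}[equation]{Definition}

\DeclareMathOperator{\Loc}{Loc}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eqdef}{:=}

\title{On the Locality of Parity Symbols \\ in Linear and Non-Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A systematic code of dimension $k$, distance $d$ and information locality $r<k$ is optimal if it has length $k+\lceil k/r\rceil+d-2$. Forbes and Yekhanin bounded the locality of the parities of optimal non-linear codes when $r|k$ and $d<r+3$. We remove both restrictions. We show that any code can be replaced by a linear code over a large field, with no loss in length, dimension, distance or the locality of any coordinate. We then express the best parity locality of optimal codes, over unrestricted alphabets, as an extremal problem on multigraphs. We evaluate it exactly if $d<r+3$ or $k\ge2r^2$, within an additive $O(\sqrt r)$ if $r|k$, and within an additive $3k/r$ in general. We also give a structure theorem for $r\nmid k$ when $k$ is large compared to $r$ and $d$, and show that this structure can disappear when $d$ is large.
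\end{abstract}

\section{Introduction}

The locality of a coordinate in a code is the least number of other coordinates from which its value can always be computed. Gopalan, Huang, Simitci and Yekhanin~\cite{GHSY} proved that a systematic linear $[n,k,d]_q$ code whose information symbols have locality at most $r$ satisfies
\begin{equation}
\label{eq:fund}
n\ge k+\left\lceil\frac kr\right\rceil+d-2.
\end{equation}
The bound also holds for non-linear codes~\cite{PD,FY}, and codes that attain it, such as Pyramid codes~\cite{HCL}, are called \emph{optimal}. Forbes and Yekhanin~\cite{FY} carried the structure theory of~\cite{GHSY} over to optimal non-linear codes with $r<k$ and $r|k$. Their strongest theorem also assumes $d<r+3$. It splits the information symbols into $k/r$ disjoint groups, each with its own parity, and shows that the other $d-2$ parities have locality at least
\begin{equation}
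\label{eq:FY}
k-\left(\frac kr-1\right)(d-3).
\end{equation}
This is tight by~\cite{GHSY}.

Outside that range, the closest work asks whether \emph{all} symbols of an optimal linear code can have locality $r$. After partial answers in~\cite{SDYL,WZ15}, Khabbazian and M\'edard~\cite{KM} showed that this question is equivalent to one about multigraphs. Structure theorems for linear codes and matroids in which all symbols are local appear in~\cite{SDYL,WFEH}, and linear codes with unequal localities are studied in~\cite{KS,SKA}. For non-linear codes there are several generalizations of~\eqref{eq:fund}, see~\cite{WZ14,WFH}. To our knowledge, it was not known how large the parity locality must be, once it exceeds $r$, if $r\nmid k$ or $d\ge r+3$. Nor was it known whether non-linear codes can do better than linear ones there.

We answer the second question for all codes, optimal or not. Every code of length $n$ can be replaced by a linear code of the same length, over any finite field with more than $2^n$ elements, without decreasing the dimension or the distance and without increasing the locality of any coordinate (Theorem~\ref{linearize}). In particular, the distance bounds of~\cite{WZ15,KM} hold for non-linear codes over every alphabet.

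For the first question, let $r<k$ and $d\ge2$, and write
\begin{equation}
\label{eq:params}
k=tr-e\quad(0\le e<r),\qquad d-2=a(r+1)+s\quad(0\le s\le r).
\end{equation}
Thus $t=\lceil k/r\rceil$, and~\eqref{eq:FY} concerns the case $e=a=0$. Let $\rho(k,r,d)$ be the least $R\ge r$ such that some optimal code, over some alphabet, has locality at most $R$ in every coordinate. We prove that
\begin{equation}
\label{eq:main}
\rho(k,r,d)=
\begin{cases}
r&\text{if }s\le e,\\
\max\{r,\;k-e-(t-1)(d-3)\}&\text{if }s>e\text{ and }d<r+3,\\
r+\lceil (s-e)/a\rceil&\text{if }s>e,\ d\ge r+3\text{ and }t\ge2r.
\end{cases}
\end{equation}
The first line was known (see~\cite{KM}). Together the three lines determine $\rho$ for every distance once $k\ge2r^2$. For the remaining parameters we characterize $\rho$ exactly by a multigraph problem (Theorem~\ref{graph}), but evaluate it only approximately: within an additive $O(\sqrt r)$ when $r|k$, and within an additive $3k/r$ in general (Theorem~\ref{main}). A closed form for all parameters seems out of reach, since deciding whether $\rho=r$ already contains the extremal problem for graphs of large girth~\cite{KM}.

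We also extend the decomposition into groups. If $t\ge2e+2$, then every optimal code has at least $t-2e-a(r-1)$ disjoint groups of $r$ information symbols and one parity, in which any $r$ symbols determine the last (Theorem~\ref{structure}). For $d<r+3$ this number is the best possible.

The obstacle to following~\cite{FY} is that their argument rests on showing that local constraints are reversible, meaning that they can be solved for any of the symbols involved. This is false when $r\nmid k$. For large $d$ we construct optimal codes in which \emph{no} local constraint is reversible (Theorem~\ref{sharp}). We therefore use each constraint in one direction only. We select constraints so that each recovers a coordinate untouched by the earlier ones, and impose generic linear checks on the same supports. These checks are reversible, and they leave at least as much information in every set of coordinates as the original code had. If the cheapest constraints are selected first, then no locality increases.

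\section{Preliminaries}

We collect the notation and the terminology for constraints used below.

\subsection{Notation}

The alphabet $\Sigma$ is any set of size $q\ge2$, and $[n]=\{1,\ldots,n\}$. For $\cC\subseteq\Sigma^n$ and $X\subseteq[n]$, let $\cC|_X$ be the projection of $\cC$ to the coordinates in $X$, and put $\dim_\cC(X)\eqdef\log_q\bigl|\cC|_X\bigr|$. For a linear code this is the rank of the corresponding columns of a generator matrix. Given sets $G_1,\ldots,G_m$ and $J\subseteq[m]$, we write $G_J\eqdef\bigcup_{j\in J}G_j$. Multigraphs have no loops, and a set of vertices \emph{spans} the edges that have both endpoints in it.

\subsection{Definitions}

\begin{definition}
An $(n,K,d)_q$ \textbf{code} is a set $\cC\subseteq\Sigma^n$ of $K>1$ words, any two of which differ in at least $d$ coordinates. It is \textbf{systematic} if $K=q^k$ for an integer $k$ and $\dim_\cC([k])=k$. The coordinates in $[k]$ are then its \textbf{information symbols}, and the others are its \textbf{parities}.
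\end{definition}

The distance condition is equivalent to $\dim_\cC(X)=\log_qK$ for all $X$ with $|X|\ge n-d+1$. A set $S$ \emph{determines} a coordinate $i$ if codewords that agree on $S$ also agree at $i$, that is, if $\dim_\cC(S\cup\{i\})=\dim_\cC(S)$.

\begin{definition}
A \textbf{constraint} of $\cC$ with \textbf{head} $i$ is a pair $(i,G)$ such that $i\in G\subseteq[n]$ and $G\setminus\{i\}$ determines $i$. It is \textbf{reversible} if $(i',G)$ is a constraint for all $i'\in G$. The \textbf{locality} $\Loc_\cC(i)$ is the least value of $|G|-1$ over constraints $(i,G)$, or $\infty$ if there are none.
\end{definition}

\begin{definition}
A sequence $G_1,\ldots,G_m$ of subsets of $[n]$ is a \textbf{chain} if each $G_j$ has an element $i_j\notin G_{[j-1]}$. It is a \textbf{chain of $\cC$} if the $i_j$ can be chosen so that every $(i_j,G_j)$ is a constraint of $\cC$.
\end{definition}

Both properties pass to subsequences. Chains of $\cC$ are the ``regenerating sets with a nontrivial union'' of Wang and Zhang~\cite{WZ14}. With a chain we associate the function
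\[\varphi(X)\eqdef\min_{J\subseteq[m]}\bigl(|X\cup G_J|-|J|\bigr).\]
Note that $\varphi(X)\le|X|$, that $\varphi(\emptyset)=0$, and that $\varphi([n])=n-m$.

\begin{definition}
Let $1\le r<k$ and $d\ge2$. An \textbf{optimal code} with parameters $(k,r,d)$ is a systematic $(n,q^k,d)_q$ code with $n=k+\lceil k/r\rceil+d-2$ whose information symbols have locality at most $r$. A constraint or a chain of such a code is \textbf{local} if its sets have size at most $r+1$.
\end{definition}

For optimal codes, $t,e,a,s$ are always as in~\eqref{eq:params}. Thus $t\ge2$, and
\begin{equation}
\label{eq:n}
n-d+2=k+t=t(r+1)-e,\qquad n=(t+a)(r+1)+s-e.
\end{equation}

\section{Reduction to Linear Codes}

In this section we show that $\varphi$ bounds the projections of any code with a given chain, and that a linear code attains all of these bounds at once. The first lemma is essentially \cite[Proposition~1]{WZ14}.

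\begin{lemma}
\label{chainbound}
If $G_1,\ldots,G_m$ is a chain of $\cC$, then $\dim_\cC(X)\le\varphi(X)$ for all $X\subseteq[n]$.
\end{lemma}
\begin{proof}
Fix $J$, and suppose we know a codeword on $(X\cup G_J)\setminus\{i_j:j\in J\}$. Since $G_j$ contains no $i_{j'}$ with $j'>j$, we can recover the missing heads in increasing order of $j$. So $|X\cup G_J|-|J|$ coordinates determine all of $X$.
\end{proof}

The second lemma is a general position argument, of the kind used in \cite[Lemma~14]{GHSY} and, in the language of gammoids, in~\cite{WFEH}.

\begin{lemma}
\label{generic}
Let $G_1,\ldots,G_m$ be a chain, let $1\le k\le n-m$, and let $Q>2^n$ be a prime power. There is a $k$-dimensional linear code $\cL\subseteq\F_Q^n$ such that $(i,G_j)$ is a constraint whenever $i\in G_j$, and $\dim_\cL(X)=\min\{k,\varphi(X)\}$ for all $X\subseteq[n]$.
\end{lemma}
\begin{proof}
Let $H$ be the $m\times n$ matrix with distinct indeterminates in the positions $(j,i)$ with $i\in G_j$, and zeros elsewhere. The rank of the columns outside $X$ is the size of a largest matching of rows to these columns along non-zero entries. By the deficiency form of Hall's theorem, it equals
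\[\min_{J\subseteq[m]}\bigl(m-|J|+|G_J\setminus X|\bigr)=m-|X|+\varphi(X).\]
For each $X\ne[n]$ choose a non-zero minor of this order in these columns. The product of the chosen minors and of all the indeterminates has degree at most $2^n<Q$ in each variable, so it is non-zero at some point over $\F_Q$. Substitute this point into $H$. All of the ranks above are preserved, and row $j$ has support exactly $G_j$.

Let $W$ be the kernel of $H$. Then $W$ and its sub-codes have the required constraints. Taking $X=\emptyset$ shows that $W$ has dimension $n-m$. The words of $W$ that vanish on $X$ form a space of dimension $(n-|X|)-(m-|X|+\varphi(X))$, and so $\dim_W(X)=\varphi(X)$.

Now let $M$ be a generator matrix of $W$, and let $Z$ be a $k\times(n-m)$ matrix of indeterminates. For each $X$, the columns of $ZM$ indexed by $X$ contain a non-zero minor of order $\min\{k,\varphi(X)\}$. Each variable occurs in only one row of $ZM$, so the product of these minors again has degree at most $2^n$ in each variable. Choose $Z$ over $\F_Q$ so that the product is non-zero, and let $\cL$ be the row space of $ZM$.
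\end{proof}

It remains to choose a chain that accounts for the locality of every coordinate. Algorithm~\ref{alg:chain} does so by treating coordinates in order of locality, an order that Kadhe and Sprintson~\cite{KS} used to bound the distance of linear codes.

\begin{algorithm}
\caption{Finding a chain of cheapest constraints}
\label{alg:chain}
\begin{algorithmic}[1]
\Procedure{chain}{$\cC$}
\State $j\leftarrow0$.
\While{some coordinate outside $G_{[j]}$ has finite locality}
\State $j\leftarrow j+1$.
\State Choose $i_j\notin G_{[j-1]}$ with $\Loc_\cC(i_j)$ as small as possible.\label{alg:choose}
\State Choose a constraint $(i_j,G_j)$ with $|G_j|=\Loc_\cC(i_j)+1$.
\EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{linearize}
Let $\cC$ be an $(n,K,d)_q$ code, let $k=\lceil\log_qK\rceil$, and let $Q>2^n$ be a prime power. Then there is a $k$-dimensional linear code $\cL\subseteq\F_Q^n$ such that
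\begin{enumerate}
\item $\Loc_\cL(i)\le\Loc_\cC(i)$ for all $i\in[n]$.\label{lin:loc}
\item $\dim_\cL(X)\ge\dim_\cC(X)$ for all $X\subseteq[n]$.\label{lin:dim}
\item $\cL$ corrects every set of erasures that $\cC$ corrects. In particular, it has distance at least $d$, and it is systematic if $\cC$ is.\label{lin:dist}
\end{enumerate}
\end{theorem}
\begin{proof}
Algorithm~\ref{alg:chain} returns a chain $G_1,\ldots,G_m$ of $\cC$. Lemma~\ref{chainbound} with $X=[n]$ gives $\log_qK\le n-m$, and hence $k\le n-m$. Let $\cL$ be the code given by Lemma~\ref{generic}.

\uline{\eqref{lin:loc}:} Suppose $\Loc_\cC(i)$ is finite, and let $G_j$ be the first set that contains $i$. Then $i$ was a candidate in Line~\ref{alg:choose} of round $j$, so
\[\Loc_\cL(i)\le|G_j|-1=\Loc_\cC(i_j)\le\Loc_\cC(i).\]

\uline{\eqref{lin:dim}:} By the two lemmas, $\dim_\cC(X)\le\min\{k,\varphi(X)\}=\dim_\cL(X)$.

\uline{\eqref{lin:dist}:} If $X$ determines the whole codeword in $\cC$, then $\dim_\cL(X)\ge\log_qK$ by~\eqref{lin:dim}. Since $\dim_\cL(X)$ is an integer, it equals $k$.
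\end{proof}

\section{Structure of Optimal Codes}

From now on we consider optimal codes with parameters $(k,r,d)$. We begin by describing their chains.

\begin{lemma}
\label{optchains}
The following hold for $n=k+t+d-2$.
\begin{enumerate}
\item In a chain of an optimal code, any $t$ sets have a union of size at least $k+t$.\label{opt:union}
\item A local chain of an optimal code that covers $[k]$ has at least $t$ sets.\label{opt:length}
\item Conversely, let $G_1,\ldots,G_m\subseteq[n]$ be a chain with $m\ge t$ in which any $t$ sets have a union of size at least $k+t$. Then Lemma~\ref{generic} applies, and $\cL$ has distance at least $d$. If $G_1,\ldots,G_t$ have size at most $r+1$, then up to a permutation of coordinates $\cL$ is an optimal code with its information symbols in $G_{[t]}$.\label{opt:converse}
\end{enumerate}
\end{lemma}
\begin{proof}
\uline{\eqref{opt:union}:} Otherwise the union lies in a set $X$ of size $k+t-1=n-d+1$. Lemma~\ref{chainbound} then gives $\dim_\cC(X)\le k-1$, contradicting the distance.

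\uline{\eqref{opt:length}:} If there are $m$ sets, then $k\le|G_{[m]}|-m\le mr$ by Lemma~\ref{chainbound}.

\uline{\eqref{opt:converse}:} If $|J|\ge t$, the first $t$ sets indexed by $J$ cover at least $k+t$ elements and each later set adds another. So $|G_J|-|J|\ge k$, and in particular $n-m\ge k$. If $|J|<t$ and $|X|\ge k+t-1$, then $|X|-|J|\ge k$. Hence $\varphi(X)\ge k$ whenever $|X|\ge n-d+1$, which gives the distance. It also shows that $G_{[t]}$ contains $k$ independent coordinates, which we take as the information symbols.
\end{proof}

Call a set $P$ of $r$ information symbols and one parity a \emph{group} if, for every $i\in P$, the pair $(i,P)$ is a constraint and is the only local constraint with head $i$. Distinct groups are disjoint, their constraints are reversible, and their symbols have locality exactly $r$. When $e=a=0$, the theorems of~\cite{FY} provide $k/r$ groups. The next theorem bounds how many are lost as $e$ and $a$ grow. The condition $t\ge2e+2$ also arises in the non-existence results of~\cite{SDYL} for linear codes.

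\begin{theorem}
\label{structure}
If $t\ge2e+2$, then every optimal code $\cC$ has at least $t-2e-a(r-1)$ groups.
\end{theorem}
\begin{proof}
Define the \emph{deficiency} of a local chain $G_1,\ldots,G_m$ of $\cC$ to be $m(r+1)-|G_{[m]}|$. Adding a set leaves the deficiency unchanged if that set has size $r+1$ and is disjoint from the others, and increases it otherwise.

We first observe that a local chain of deficiency at least $f$ has a sub-chain of deficiency at least $f$ with at most $2f$ sets. Start from the empty sub-chain. While its deficiency is less than that of the whole chain, either some unused set has size at most $r$, or some unused set meets the sub-chain, or two unused sets meet each other. In each case, adding at most two sets increases the deficiency.

It follows that every local chain of $\cC$ has deficiency at most $e$. Otherwise, some local chain with at most $2e+2\le t$ sets has deficiency at least $e+1$. By Lemma~\ref{optchains}\eqref{opt:length}, we can extend it to exactly $t$ sets by appending local constraints of uncovered information symbols. Their union has size at most $t(r+1)-e-1<k+t$, contradicting Lemma~\ref{optchains}\eqref{opt:union}. In particular, a local chain with $m$ sets has $m(r+1)\le n+e$, and so $m\le t+a$ by~\eqref{eq:n}.

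Let $f\le e$ be the largest deficiency of a local chain of $\cC$. Fix a local chain of deficiency $f$ with $\ell\le2f$ sets, and let $X$ be its union. Appending constraints cannot increase the deficiency. So any local constraints $(i,G)$ and $(i',G')$ with $i,i'\notin X$ satisfy
\begin{equation}
\label{eq:rigid}
|G|=r+1,\qquad G\cap X=\emptyset,\qquad G\cap G'\ne\emptyset\ \Longrightarrow\ i'\in G.
\end{equation}
For the implication, note that if $i'\notin G$ then we may append $G$ and then $G'$.

Append local constraints of uncovered information symbols until $[k]$ is covered. The chain now has $m\le t+a$ sets. The $m-\ell$ new sets have size $r+1$, and are disjoint from $X$ and from each other. No information symbol is determined by the other information symbols, so each new set contains at most $r$ of them. Suppose that $g$ of the new sets contain exactly $r$. The number of information symbols in $X$ is at most $\dim_\cC(X)\le|X|-\ell=\ell r-f$. Therefore $k\le\ell r-f+(m-\ell)(r-1)+g$, and
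\[g\ge k-m(r-1)-\ell+f\ge tr-e-(t+a)(r-1)-f\ge t-2e-a(r-1).\]

It remains to show that each of these $g$ sets is a group. Let $P$ be one of them, with head $i$, information symbols $I$ and parity $p$. We have $\dim_\cC(P)\le r=\dim_\cC(I)$, so $I$ determines $p$. Thus every element of $P$ is the head of some local constraint. Let $(y,G)$ and $(y',G')$ be any local constraints with $y,y'\in P$. Both $G$ and $G'$ meet $P$, so both contain $i$ by~\eqref{eq:rigid}. They therefore meet each other, and~\eqref{eq:rigid} gives $y'\in G$. As $y'\in P$ was arbitrary, we get $P\subseteq G$, and hence $G=P$.
\end{proof}

We next show that the term $2e$ cannot be improved, and that for $r\nmid k$ all groups can disappear almost as soon as the term $a(r-1)$ allows it.

\begin{theorem}
\label{sharp}
Let $1\le r<k$ and $d\ge2$. Over suitable alphabets the following codes exist.
\begin{enumerate}
\item If $t\ge2e$, an optimal linear code with at most $t-2e$ groups.\label{sharp:count}
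\item If $e\ge1$ and $(a-1)(r-1)\ge t-e$, an optimal code in which every parity has locality at least $k$, and in which no local constraint is reversible.\label{sharp:none}
\end{enumerate}
\end{theorem}
\begin{proof}
\uline{\eqref{sharp:count}:} Take $t$ sets of size $r+1$ that are disjoint, except that $G_{2j-1}$ and $G_{2j}$ share one element for each $j\in[e]$. Their union has size $k+t$, so Lemma~\ref{optchains}\eqref{opt:converse} gives an optimal code. Any group contains an information symbol, and so must equal some $G_j$. Each of the first $2e$ sets contains the head of two different local constraints, and so is not a group.

\uline{\eqref{sharp:none}:} Put $m=t+a-1\ge t$. The hypothesis says that $m(r-1)\ge k$, and~\eqref{eq:n} gives $m(r+1)\le n$. So there are disjoint sets $P_1,\ldots,P_m\subseteq[n]$ of size $r+1$ that cover $[k]$, each with at least two elements outside $[k]$.

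For each $p\in[n]\setminus[k]$, consider the chain $P_1\setminus\{p\},\ldots,P_m\setminus\{p\}$. Any $t$ of its sets cover at least $t(r+1)-1\ge k+t$ elements. By Lemma~\ref{optchains}\eqref{opt:converse}, it gives a code $\cL_p\subseteq\F_Q^n$ of distance at least $d$. The sets are disjoint and each has an element outside $[k]$, so $\varphi([k])=k$ and $\cL_p$ is systematic. None of the sets contains $p$, so $\varphi(S\cup\{p\})=\varphi(S)+1$ whenever $p\notin S$. Hence such a set $S$ can determine $p$ in $\cL_p$ only if $|S|\ge\varphi(S)\ge k$.

Let $\cC$ be the code over $\F_Q^{n-k}$ obtained by choosing one codeword from each $\cL_p$ independently, and collecting their $i$-th symbols in coordinate $i$. It is systematic, with dimension $k$ and distance at least $d$. A set determines a coordinate in $\cC$ exactly when it does so in every $\cL_p$. So each information symbol $i\in P_j$ is determined by $P_j\setminus\{i\}$, while each parity has locality at least $k>r$. Every constraint involves a parity, and therefore no local constraint is reversible.
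\end{proof}

\section{Parity Locality}

We now study $\rho(k,r,d)$, passing from codes to set systems and then to multigraphs. For $R\ge r$, an \emph{$R$-cover} of a set $Y$ is a sequence $G_1,\ldots,G_m$ with $m\ge t$ and union $Y$, such that the first $t$ sets have size at most $r+1$, the others have size at most $R+1$, and any $t$ sets have a union of size at least $k+t$. Covers by sets of a single size were used for linear codes in~\cite{WZ15}.

\begin{lemma}
\label{covers}
Let $R\ge r$. Then $\rho(k,r,d)\le R$ if and only if $[n]$ has an $R$-cover. Moreover, the least possible number of symbols of locality greater than $R$ in an optimal code equals the least $p\in\{0,\ldots,d-2\}$ with $\rho(k,r,d-p)\le R$.
\end{lemma}
\begin{proof}
Run Algorithm~\ref{alg:chain} on an optimal code $\cC$. The sizes of the sets do not decrease, and each coordinate $i$ lies in a set of size at most $\Loc_\cC(i)+1$. So the sets of size at most $r+1$ cover $[k]$, and there are at least $t$ of them by Lemma~\ref{optchains}\eqref{opt:length}. By Lemma~\ref{optchains}\eqref{opt:union}, the sets of size at most $R+1$ form an $R$-cover of a set that contains every coordinate of locality at most $R$.

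Conversely, take an $R$-cover of $Y\subseteq[n]$, and delete each set that lies in the union of its predecessors. The first $t$ sets survive, because $(t-1)(r+1)<k+t$. Lemma~\ref{optchains}\eqref{opt:converse} now gives an optimal code in which at least $|Y|$ coordinates have locality at most $R$.

So the largest possible number of symbols of locality at most $R$ equals the largest size of a subset of $[n]$ with an $R$-cover, which is at least $k+t$. This proves the first claim. The second follows by applying the first with $d-p$ in place of $d$.
\end{proof}

When $s>e$, we put
\[b\eqdef a+1,\qquad D\eqdef r+1-s\ge1,\qquad x_0\eqdef\left\lceil\frac{s-e}{a}\right\rceil,\]
where $x_0=\infty$ if $a=0$.

\begin{definition}
Let $A$ and $B$ be disjoint sets with $|A|=t$ and $|B|=b$, and let $x\ge0$ be an integer. A multigraph on $A\cup B$ is \textbf{$x$-sparse} if every set $J$ of $t$ vertices spans at most $e+x|J\cap B|$ edges. We call $x$ \textbf{feasible} if some $x$-sparse multigraph has $e+bx+D$ edges, and write $\xi$ for the least feasible $x$.
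\end{definition}

The next theorem is exact for all parameters. The criterion for $\rho=r$ that it contains is, for linear codes, the theorem of Khabbazian and M\'edard~\cite{KM}, and the idea of representing shared coordinates by edges is theirs.

\begin{theorem}
\label{graph}
If $s\le e$, then $\rho(k,r,d)=r$. If $s>e$, then $\rho(k,r,d)=r+\min\{x_0,\xi\}$.
\end{theorem}
\begin{proof}
We use Lemma~\ref{covers} and~\eqref{eq:n}. If $s\le e$, partition $[n]$ into $t+a-1$ sets of size $r+1$ and one set of size $r+1-(e-s)$. This is an $r$-cover. If $s>e$ and $a\ge1$, partition $[n]$ into $t$ sets of size $r+1$ and $a$ sets with sizes between $r+1$ and $r+1+x_0$. This is an $(r+x_0)$-cover.

It remains to show, for $s>e$ and $0\le x<x_0$, that $[n]$ has an $(r+x)$-cover exactly when $x$ is feasible. Put $E\eqdef e+bx+D$. Put $w_v\eqdef r+1$ for $v\in A$ and $w_v\eqdef r+1+x$ for $v\in B$, and write $w(J)=\sum_{v\in J}w_v$. Then
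\begin{equation}
\label{eq:weights}
w(A\cup B)=n+E,\qquad w(J)=k+t+e+x|J\cap B|\quad\text{when }|J|=t.
\end{equation}
The condition $x<x_0$ gives
\begin{equation}
\label{eq:small}
ax\le s-e-1,\qquad\text{and hence}\qquad E\le r+x.
\end{equation}

Suppose that we have an $(r+x)$-cover of $[n]$. It has at least $t+b$ sets, since $t(r+1)+a(r+1+x)<n$. Index the first $t$ sets by $A$ and the next $b$ sets by $B$. For each coordinate in $G_{A\cup B}$, draw a path through the vertices whose sets contain it. For each vertex $v$, also draw $w_v-|G_v|$ edges from $v$ to arbitrary other vertices. A set $J$ of vertices spans at most $\sum_{v\in J}|G_v|-|G_J|$ edges of the first kind, and at most $\sum_{v\in J}(w_v-|G_v|)$ edges of the second kind. So it spans at most $w(J)-|G_J|$ edges, with equality for $J=A\cup B$. By~\eqref{eq:weights}, the multigraph is $x$-sparse and has at least $E$ edges. Deleting edges preserves sparsity, so $x$ is feasible.

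Suppose now that we have an $x$-sparse multigraph with $E$ edges. Call $v\in A$ \emph{overloaded} if $\deg v>r+1$. At each overloaded $v$, mark $\deg v-(r+1)$ of the edges from $v$ to $B$. There are enough such edges, as $A$ spans at most $e<r+1$ edges. For each unmarked edge, create a coordinate and put it in the sets of both endpoints. Then pad each set with new coordinates of its own, until $|G_v|=w_v$ for $v\in A$, and $|G_v|$ is $w_v$ minus the number of marked edges at $v$ for $v\in B$. This is possible, since a vertex of $A$ has at most $r+1$ unmarked edges, and a vertex $v\in B$ has degree at most $E<w_v$.

Charge to a set $J$ the unmarked edges that it spans, together with the marked edges whose endpoint in $B$ lies in $J$. Then $|G_J|$ is $w(J)$ minus the number of edges charged to $J$. By~\eqref{eq:weights}, there are $n$ coordinates in total, and it suffices to show that at most $e+x|J\cap B|$ edges are charged when $|J|=t$. If $J$ contains all overloaded vertices, then it spans every edge charged to it, and we are done by sparsity. Otherwise $J$ omits an overloaded vertex, whose $r+1$ unmarked edges are not charged. Then at most $E-r-1<x$ edges are charged. This suffices, because $J\ne A$ and so $|J\cap B|\ge1$.
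\end{proof}

We can now evaluate $\rho$. The first two items below complete the proof of~\eqref{eq:main}, and the case $e=0$ of the first item is the bound~\eqref{eq:FY}. By Theorem~\ref{linearize}, the value $\rho$ is attained by linear codes over every finite field with more than $2^n$ elements.

\begin{theorem}
\label{main}
Let $1\le r<k$ and $d\ge2$, suppose that $s>e$, and write $\rho=\rho(k,r,d)$.
\begin{enumerate}
\item If $d<r+3$, then $\rho=\max\{r,\;k-e-(t-1)(d-3)\}$. If moreover $\rho>r$, then every optimal code has at least $d-2-e$ parities of locality at least $\rho$.\label{main:small}
\item If $d\ge r+3$ and $t\ge2r$, then $\rho=r+\lceil(s-e)/a\rceil$.\label{main:long}
\item In general, $z\le\rho-r\le z+3(t-1)$, where
\[z\eqdef\min\bigl\{x_0,\max\{0,\mu\}\bigr\},\qquad\mu\eqdef\frac{(t-1)D}{b^2}-\frac{(2t+b-1)e}{tb}.\]\label{main:all}
\item If $r|k$, then $y-1<\rho-r\le y+\min\{a,\lceil\sqrt r\,\rceil\}$, where
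\[y\eqdef\min\left\{x_0,\ \frac{t-1}{b}\left\lceil\frac Db\right\rceil\right\}.\]\label{main:div}
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{graph}, our task is to estimate $\xi$. We first record one tool for each direction.

For lower bounds, consider an $x$-sparse multigraph with $E=e+bx+D$ edges, and a set $U$ of $b$ vertices. The complement of $U$ has $t$ vertices, so it spans at most $e+x(b-|U\cap B|)$ edges. All other edges meet $U$, and therefore
\begin{equation}
\label{eq:degrees}
\sum_{v\in U}\deg v\ge D+x|U\cap B|.
\end{equation}

For upper bounds, define the \emph{surplus} of an $x$-sparse multigraph to be its number of edges minus $e+bx$. A surplus of at least $D$ shows that $x$ is feasible. Let $\Gamma$ be the multigraph with $|\{v,v'\}\cap B|$ edges between any two distinct vertices $v,v'$. A set $J$ of $t$ vertices spans $(t-1)|J\cap B|$ of its edges, and it has $b(t-1)+b^2$ edges in all. So adding a copy of $\Gamma$ raises $x$ by $t-1$ and the surplus by $b^2$.

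\uline{\eqref{main:small}:} Here $b=1$, $D=r+3-d$ and $x_0=\infty$. Summing~\eqref{eq:degrees} over all single vertices gives $2E\ge(t+1)D+x$, that is, $x\ge(t-1)D-2e$.

Conversely, let $x\ge0$ satisfy this inequality. Write out the vertices of $A$ cyclically, in a list of length $2e+x+D\ge tD$. Join the first $2e$ entries in consecutive pairs, which creates no loops as $t\ge2$. Join each remaining entry to the vertex of $B$. This gives $E$ edges, of which $A$ spans $e$. Every vertex of $A$ has degree at least $D$, so any other set of $t$ vertices spans at most $E-D=e+x$ edges. Hence $\xi=\max\{0,(t-1)D-2e\}$. The formula follows, because $r+(t-1)D-2e=k-e-(t-1)(d-3)$.

The formula also shows that $\rho(k,r,d-p)\ge\rho$ for $0\le p<d-2-e$. If $\rho>r$, then Lemma~\ref{covers} with $R=\rho-1$ gives at least $d-2-e$ symbols of locality at least $\rho$, and these must be parities.

\uline{\eqref{main:long}:} Suppose that some $x<x_0$ is feasible, and take an $x$-sparse multigraph with $E$ edges. Put $\delta(v)=\deg v$ for $v\in A$, and $\delta(v)=\deg v-x$ for $v\in B$. By~\eqref{eq:degrees}, the $b$ smallest values of $\delta$ have sum at least $D\ge1$. So each of the other $t$ values is at least $1$, and
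\[t+D\le\sum_v\delta(v)=2E-bx=E+e+D.\]
Since $a\ge1$, we get $t\le E+e\le r+x+e\le r+s-1<2r$ from~\eqref{eq:small}. This contradiction shows that $\xi\ge x_0$.

\uline{\eqref{main:all}:} Let $x$ be feasible, and average the sparsity condition over all sets of $t$ vertices. This gives
\[(e+bx+D)\cdot\frac{t(t-1)}{(t+b)(t+b-1)}\le e+x\cdot\frac{tb}{t+b},\]
which rearranges to $x\ge\mu$. It remains to show that $\xi\le\max\{0,\mu\}+3(t-1)$. If $b=1$, then $\xi=\max\{0,\mu\}$ by the proof of~\eqref{main:small}, so assume $b\ge2$.

Write $e=(\lambda+\theta)\binom t2$, with $\lambda$ an integer and $0\le\theta<1$. Let $F$ be a simple graph on $A$ with $\theta\binom t2$ edges that minimizes the sum of the squared degrees. Its degrees differ by at most one, since otherwise we could move an endpoint of an edge from a vertex of largest degree to one of smallest degree. So its minimum degree is $g=\lfloor\theta(t-1)\rfloor$. Put $g'=\max\{0,g-\lfloor b/2\rfloor\}$. Any $j\le b$ vertices of $A$ meet at least $\max\{0,jg-\binom j2\}\ge jg'$ edges of $F$.

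Add to $F$ a further $\lambda$ edges between every two vertices of $A\cup B$, and a further $g'$ edges from each vertex of $B$ to $A$. A set of $t$ vertices that has $j$ vertices in $B$ omits $j$ vertices of $A$. It therefore spans at most $\lambda\binom t2+\bigl(\theta\binom t2-jg'\bigr)+jg'=e$ edges. So the multigraph is $0$-sparse, with surplus $\sigma=\lambda\bigl(bt+\binom b2\bigr)+bg'$. The definition of $\mu$ can be written as
\[\frac{b^2\mu}{t-1}=D-(\lambda+\theta)\left(bt+\binom b2\right).\]
Since $g'\ge\theta t-2-b/2$, it follows that
\[D-\sigma-\frac{b^2\mu}{t-1}=\theta\binom b2+b(\theta t-g')\le b^2+2b\le2b^2.\]
Adding $\lceil\max\{0,\mu\}/(t-1)\rceil+2$ copies of $\Gamma$ thus raises the surplus to at least $D$, with $x\le\max\{0,\mu\}+3(t-1)$.

\uline{\eqref{main:div}:} Now $e=0$. Put $c=\lceil D/b\rceil$. We claim that
\begin{equation}
\label{eq:div}
(t-1)c-(b-1)\le b\,\xi\le(t-1)c+b(b-1).
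\end{equation}
This gives $y-1<\rho-r\le y+a$. If $a>\sqrt r$, then also $\rho-r\le x_0=\lceil s/a\rceil\le\lceil\sqrt r\,\rceil$. So it suffices to prove~\eqref{eq:div}.

If $t\le b$, the lower bound follows from $b\,\xi\ge b\mu\ge(t-1)(c-1)$. If $t>b$, take a $\xi$-sparse multigraph with $b\,\xi+D$ edges. Let $\gamma_1\le\cdots\le\gamma_t$ be the degrees of the vertices of $A$, and let $\alpha\in A$ have degree $\gamma_1$. By~\eqref{eq:degrees}, $\gamma_1+\cdots+\gamma_b\ge D$. Hence $\gamma_j\ge c$ for $j\ge b$, and $\gamma_2+\cdots+\gamma_b\ge(b-1)D/b\ge(b-1)(c-1)$. The set $A$ spans no edges, and for each $\beta\in B$ the set $(A\setminus\{\alpha\})\cup\{\beta\}$ spans at most $\xi$ edges. Summing over $\beta$ gives
\[b\,\xi\ge\gamma_2+\cdots+\gamma_t\ge(b-1)(c-1)+(t-b)c=(t-1)c-(b-1).\]

For the upper bound, write $c=ub+c'$ with $0\le c'<b$, and put $h=\lceil tc'/b\rceil$. Join each vertex of $A$ to $c'$ distinct vertices of $B$, going round $B$ cyclically, so that each vertex of $B$ receives at most $h$ edges. Add edges between $A$ and $B$ until each vertex of $B$ has exactly $h$. Finally, join every two vertices of $B$ by two edges.

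Let $J$ have $t$ vertices, $j$ of them in $B$. Each of the $j$ vertices of $A\setminus J$ has at least $c'-(b-j)$ edges to $J\cap B$. So $J$ spans at most
\[jh-j(c'-b+j)+j(j-1)=jx'\]
edges, where $x'\eqdef h+b-c'-1\ge0$. The multigraph is thus $x'$-sparse, with surplus $bh+b(b-1)-bx'=bc'$. Adding $u$ copies of $\Gamma$ raises the surplus to $bc\ge D$, so $\xi\le x'+u(t-1)$. We have $bh\le tc'+(b-1)c'$, since $h=0$ if $c'=0$, and $bh\le tc'+b-1$ otherwise. Therefore
\[b\,\xi\le bh-bc'+b(b-1)+ub(t-1)\le(t-1)c+b(b-1).\qedhere\]
\end{proof}

\begin{thebibliography}{WFEH16}

\bibitem[FY13]{FY}
Michael Forbes and Sergey Yekhanin.
\newblock On the locality of codeword symbols in non-linear codes.
\newblock arXiv:1303.3921, 2013.

\bibitem[GHSY12]{GHSY}
Parikshit Gopalan, Cheng Huang, Huseyin Simitci, and Sergey Yekhanin.
\newblock On the locality of codeword symbols.
\newblock {\em IEEE Transactions on Information Theory}, 58(11):6925--6934, 2012. arXiv:1106.3625.

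\bibitem[HCL07]{HCL}
Cheng Huang, Minghua Chen, and Jin Li.
\newblock Pyramid codes: flexible schemes to trade space for access efficiency in reliable data storage systems.
\newblock In {\em IEEE International Symposium on Network Computing and Applications}, 2007.

\bibitem[KM]{KM}
Majid Khabbazian and Muriel M\'edard.
\newblock On finding the largest minimum distance of locally recoverable codes: a graph theory approach.
\newblock Earlier version, by the first author, in arXiv:1809.09227, 2018.

\bibitem[KS16]{KS}
Swanand Kadhe and Alex Sprintson.
\newblock Codes with unequal locality.
\newblock arXiv:1601.06153, 2016.

\bibitem[PD12]{PD}
Dimitris~S. Papailiopoulos and Alexandros~G. Dimakis.
\newblock Locally repairable codes.
\newblock In {\em IEEE International Symposium on Information Theory}, pages 2771--2775, 2012.

\bibitem[SDYL14]{SDYL}
Wentu Song, Son~Hoang Dau, Chau Yuen, and Tiffany~Jing Li.
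\newblock Optimal locally repairable linear codes.
\newblock {\em IEEE Journal on Selected Areas in Communications}, 32(5), 2014.

\bibitem[SKA17]{SKA}
Mostafa Shahabinejad, Majid Khabbazian, and Masoud Ardakani.
\newblock On the average locality of locally repairable codes.
\newblock arXiv:1701.06687, 2017.

\bibitem[WFEH15]{WFEH}
Thomas Westerb\"ack, Ragnar Freij-Hollanti, Toni Ernvall, and Camilla Hollanti.
\newblock On the combinatorics of locally repairable codes via matroid theory.
\newblock arXiv:1501.00153, 2015.

\bibitem[WFH15]{WFH}
Thomas Westerb\"ack, Ragnar Freij-Hollanti, and Camilla Hollanti.
\newblock Applications of polymatroid theory to distributed storage systems.
\newblock arXiv:1510.02499, 2015.

\bibitem[WZ14a]{WZ14}
Anyu Wang and Zhifang Zhang.
\newblock Repair locality from a combinatorial perspective.
\newblock In {\em IEEE International Symposium on Information Theory}, pages 1972--1976, 2014. arXiv:1401.2607.

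\bibitem[WZ14b]{WZ15}
Anyu Wang and Zhifang Zhang.
\newblock An integer programming based bound for locally repairable codes.
\newblock arXiv:1409.0952, 2014.

\end{thebibliography}

\end{document}
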